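# Normative properties of superpositions of any number of multi-criteria choice procedures

Claude

*Autonomous unpublished manuscript*

A superposition applies several choice procedures in turn, each to the alternatives kept by the previous one. Shvydun tabulated eight normative conditions for two-stage superpositions of 28 standard procedures. We remove the restriction to two stages. For an odd number of criteria and 27 of the procedures (all except the super-threshold rule), we determine exactly which finite sequences satisfy each condition, with Monotonicity condition 2 taken in its conjunctive form. For 17 of the procedures, the classification holds for an arbitrary number of criteria. The two-stage case corrects several entries of Shvydun's table.

## Introduction

When a choice procedure keeps too many alternatives, it is natural to pass them to a second procedure, and then, if necessary, to a third. One would like to know which normative conditions the resulting procedure satisfies.

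Shvydun [2, Theorem 2] studied this question for two stages, treating pairs and groups of pairs separately. A table of pairs does not settle longer sequences. For example, with an odd number of criteria, the uncovered set applied twice is monotonic and the uncovered set applied three times is not. The same three stages preceded by the Copeland rule are monotonic again.

We give necessary and sufficient conditions for sequences of every length. Theorem 1 covers 27 of Shvydun's 28 procedures, with all values of their parameters, when the number of criteria is odd. Theorem 2 removes the parity assumption for 17 procedures. The proofs do not use the tables of [1, 2].

We first review earlier work, then describe the procedures and state the results. The proofs are in Appendix 1.

## A survey of the literature

Aizerman and Aleskerov [3] studied which classes of abstract choice functions are closed under superposition. The procedures and conditions used here come from [1], and the closest earlier result is the two-stage table in [2]. Gong et al. [4] study the preservation of axioms in multi-stage committee elections. Bouyssou [5] studies the monotonicity of rankings obtained by repeated choice.

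Several particular cases of our classification are known.

- The failure of monotonicity for elimination procedures goes back to Smith [6] and Fishburn [7].
- The basic properties of the top cycle and the uncovered set, and the non-monotonicity of the fully iterated uncovered set, are treated by Laslier [8].
- The monotonicity of the uncovered set followed by itself or by the top cycle is listed in [2].
- Subochev [9] introduced k-stable sets and found the criterion for weakly stable sets in Lemma 1(b). He examined the axioms of the corresponding tournament solution in [10].

We also borrow several methods. Constructing profiles with prescribed majorities or scores follows McGarvey [11], Debord [12] and Saari [13]. The argument that concordance forces every uncovered alternative to be chosen is Moulin's [14]. Embedding a tournament as the set of kings of a larger one was studied by Reid [15].

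## Multi-stage superposition choice procedures

A profile consists of n linear orders, called criteria, on a finite set of alternatives. A procedure chooses from a subset X using the restriction of the profile to X.

The *margin* μ(a,b) is the number of criteria placing a above b minus the number placing b above a. We write a→b, and say that a beats b, if μ(a,b)>0. Put L(a)={b : a→b}. Except in Theorem 2, **n is odd**, so → is a tournament.

Table 1 lists the procedures with their numbers in [1]. The procedures sharing one of the symbols CW, K, M, T, U coincide for odd n.

**Table 1. Procedures**

| Symbol | Procedures | Numbers |
|---|---|---|
| class 𝒜 | plurality, inverse plurality, q-approval | 2–4 |
| class ℬ | Borda, Black, threshold | 7, 8, 22 |
| class ℰ | run-off, Hare, inverse Borda, Nanson, Coombs | 5, 6, 9–11 |
| Maj | simple majority rule | 1 |
| CW | Condorcet winner, core | 19, 20 |
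| K | Copeland rules 1–3 | 23–25 |
| M | minimax, Simpson | 27, 28 |
| T | minimal dominant set, minimal undominated set | 12, 13 |
| U | Fishburn, uncovered sets I and II, Richelson | 15–18 |
| W₁ | minimal weakly stable set | 14 |
| Wₖ, k≥2 | k-stable set | 21 |

*Note 1.* We recall the less familiar definitions.

- Maj chooses the alternative ranked first by more than half of the criteria, if there is one.
- The threshold rule lexicographically minimizes the numbers of last places, second-to-last places, and so on.
- M minimizes the *worst defeat* of a, which is the maximum of μ(b,a) over b≠a.
- In a tournament, a nonempty set is k-stable if every alternative can be reached from it in at most k steps. Wₖ is the union of the inclusion-minimal k-stable sets.

*Note 2.* As in [2], the run-off, Hare and Coombs procedures choose at most one alternative. Any anonymous and neutral treatment of ties consistent with this is allowed. Inverse Borda and Nanson keep all remaining alternatives when their Borda counts are equal. We omit the super-threshold rule, which depends on an externally supplied threshold function.

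Let Σ be the set of all procedures in Table 1, regarded as letters. A word w=F₁…Fₛ denotes the superposition that applies F₁ first, then F₂, and so on. Parameters may differ between stages. We write w≡w′ when two words always make the same choice. Every letter fixes singletons and the empty set.

For a set S of letters, S\* is the set of words over S, including the empty word ε, and S⁺ is the set of nonempty words. Juxtaposition denotes concatenation. Put

$$\Phi=\{T,U,W_1,W_2,\dots\},\qquad \Gamma=\Phi\setminus\{U,W_2\},\qquad \mathcal Z=\{\mathrm{Maj},\mathrm{CW}\},$$

$$\mathcal H=\Phi^*\mathcal Z\Sigma^*,\qquad \mathcal M=\{M\}\cup M\mathcal H.$$

We call the letters of Φ *filters*.

## A study of the properties of multi-stage choice procedures

An *elementary lift* of x interchanges x with the alternative immediately above it in one criterion. A *lift* of x is a sequence of such interchanges. The conditions are as follows.

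- **Heredity (H).** If Y⊆X, then w(X)∩Y⊆w(Y).
- **Concordance (C).** w(X)∩w(Y)⊆w(X∪Y).
- **Outcast (O).** If w(X)⊆Y⊆X, then w(Y)=w(X).
- **Arrow's choice axiom (ACA).** If Y⊆X and w(X) is empty or meets Y, then w(Y)=w(X)∩Y.
- **Monotonicity 1.** A chosen alternative remains chosen after it is lifted. We then call w *monotonic*.
- **Monotonicity 2.** If x,y∈w(X) are distinct, then x∈w(X∖{y}) and y∈w(X∖{x}).
- **Strict monotonicity.** After an unchosen alternative c is lifted, the choice is w(X), {c} or w(X)∪{c}.
- **Non-compensatory condition.** The choice coincides with that of the threshold rule.

The last two conditions are stated as they are applied in [2]. Monotonicity 2 follows the formula in [1]. The accompanying text there suggests a weaker version with "or", which we do not classify.

A word satisfies a condition if it does so for all finite sets of alternatives and all admissible profiles.

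**Theorem 1.** *On the domain of profiles with an odd number of criteria, a nonempty word w over Σ satisfies a condition if and only if it has the form given in Table 2.*

**Table 2. Properties of superpositions of any length**

| Condition | Words satisfying it |
|---|---|
| H | ℋ |
| C | T⁺, Γ\*U, and the words of ℋ not beginning with Maj |
| O | T⁺ and Γ\*W₁Γ\* |
| ACA | none |
| Monotonicity 1 | a word of 𝒜\* followed by a word from one of (I)–(IV) below |
| Monotonicity 2 | words containing Maj, CW, run-off, Hare or Coombs |
| Strict monotonicity | none |
| Non-compensatory | the threshold rule alone |

$$\begin{aligned}
\text{(I)}\quad&\mathcal B\Sigma^*\ \cup\ \mathcal H,\\
\text{(II)}\quad&T^*\mathcal M,\\
\text{(III)}\quad&\Gamma^*K\,(\mathcal A\cup\Phi\cup\{K\})^*\,\bigl(\{\varepsilon\}\cup\mathcal B\Sigma^*\cup\mathcal Z\Sigma^*\cup\mathcal M\bigr),\\
\text{(IV)}\quad&T^*\ \cup\ \Gamma^*W_1\Gamma^*\ \cup\ \Gamma^*UT^*\ \cup\ \Gamma^*U\Gamma^*U.
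\end{aligned}$$

Every negative assertion of Theorem 1 remains true when even n is also admitted. We extend the positive assertions for the following procedures.

**Theorem 2.** *For words made of the 17 procedures numbered 1–12, 19, 22, 23, 27 and 28, Table 2 also holds on the domain of profiles with an arbitrary number of criteria.*

For example, family (IV) shows that, for odd n, Uʲ is monotonic exactly when j≤2, UʲT exactly when j≤1, and UʲW₁ exactly when j=0. Taking words of length two gives the following corrections.

**Corollary.** *With the definitions of [1], the following properties fail, although Table 4 of [2] marks them as satisfied:*

1. *Monotonicity 1 for minimax or Simpson followed by the minimal dominant or minimal undominated set;*
2. *Monotonicity 1 for a procedure of 𝒜, or the minimal undominated set, followed by the k-stable set with k≥2;*
3. *concordance for uncovered set II followed by the minimal dominant set.*

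The first correction can be seen on the five orders xyz, yzx, zxy, yxz, zxy. Here x→y→z→x with all margins 1, so MT chooses everything. Change yxz to xyz. Then M keeps {x,z}, and T chooses z.

Theorems 1 and 2 are proved in Appendix 1.

## Conclusion

For an odd number of criteria, each of the eight conditions can be decided for any sequence of the 27 procedures by matching the sequence against Table 2. The rationality conditions are very restrictive: a superposition satisfying H, C or O is equivalent to one of the single procedures Maj, CW, T, U and W₁. Monotonicity 1 allows arbitrarily long sequences and depends on the order of the stages.

We have not determined which positive entries survive majority ties when procedures 13–18, 20, 21, 24 or 25 are used.

## Appendix 1. Properties of multi-stage choice procedures

A word is either a word of filters or has the form φFv, where φ∈Φ\* and F is its first non-filter letter. We use this notation throughout. When a word is fixed, q denotes an integer that is at least 2 and at least every approval parameter in the word.

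### 1. Filters

A *king* of a tournament reaches every alternative in at most two steps. We say that a *covers* b if b does not reach a in at most two steps. Equivalently, a→b and L(b)⊂L(a). Covering is transitive, so every non-king is covered by a king.

The set U(X) consists of the kings and contains K(X). The set T(X) consists of the alternatives that reach all others.

Call a tournament *full* if all its vertices are kings. Regular tournaments, in which all out-degrees are equal, are full. Substituting a full tournament for a vertex of a full tournament gives a full tournament.

The *ball* Bₖ(b) is the set of alternatives reaching b in at most k steps, including b.

**Lemma 1.**
*(a) Wₖ(X) is the union of the inclusion-minimal balls Bₖ(b).*
*(b) W₁(X) consists of the kings and the alternatives that beat a king.*
*(c) U(X)⊆F(X)⊆T(X) for every filter F, and W₁(X)⊆F(X) for F∈Γ.*

*Proof.* (a) A set is k-stable exactly when it meets every ball. If x belongs to a minimal such set, some ball meets that set only in x. Any minimal ball inside this ball must contain x. Conversely, let x lie in a minimal ball B. Then {x}∪(X∖B) meets every ball, and each of its k-stable subsets contains x.

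(b) We have B₁(a)⊊B₁(b) exactly when a covers b. Apply (a).

(c) An alternative reaching all others in at most k steps lies in every ball, and hence in Wₖ. Members of W₁ reach all others in at most three steps. Together with (b), this gives the lower inclusions. A ball centred in T(X) lies in T(X), whereas every other ball properly contains T(X). This gives the upper inclusion. ∎

In particular, **every filter fixes every full tournament**.

**Lemma 2.**
*(a) If U(X)⊆Y⊆X, then U(Y)⊆U(X), and Y has a Condorcet winner only if X has one.*
*(b) If W₁(X)⊆Y⊆X, then F(Y)=F(X) for F∈{U,W₁,K}.*

*Proof.* (a) An alternative covered in X is covered by a king, and an alternative beaten in X is beaten by a king. All kings lie in Y.

(b) A two-step path ending at a king lies in W₁(X) if it starts at a king. So no king of X covers another within Y. An alternative covered in Y is covered by a king of Y, which is a king of X by (a). Hence U(Y)=U(X), and then W₁(Y)=W₁(X). Finally, each king beats all of X∖Y. Deleting X∖Y therefore reduces the Copeland scores of all kings equally. ∎

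Consequently, for G∈Γ,

$$GU\equiv U,\qquad GK\equiv K,\qquad GW_1\equiv W_1G\equiv W_1,\qquad TT\equiv T. \tag{1}$$

Also, every word of Γ\* retains all of W₁(X). By Lemmas 1(c) and 2(a), a word of ℋ is equivalent to Maj if it begins with Maj, and to CW otherwise.

### 2. Construction of profiles

Let Ω contain each linear order once, on a set of at least two alternatives. Adding Ω keeps n odd. It changes neither the margins nor the differences of positional counts on any subset.

In Sections 2–7 we add sufficiently many copies of Ω to each constructed profile, and identify profiles that differ by such copies. Every order then occurs as often as needed. Moreover, no subset of three or more alternatives has a member ranked first by a majority. All counterexamples in these sections remain valid when further copies are added.

The score for inverse plurality is the number of criteria that do not rank the alternative last. Thus each letter of 𝒜 gives one point for every position above a certain boundary. For Borda comparisons we use the *net score* of a, the sum of μ(a,b) over b. Its average over the alternatives is zero.

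**Lemma 3.** *Let ∅≠Y⊊X and |X|≥3. Every profile on Y extends to X with arbitrarily prescribed odd margins on the pairs not contained in Y.*

*In addition, fix a nonempty S⊆Y and a letter F∈𝒜 that does not approve all |X| positions. The members of S can be given equal F-scores exceeding all other scores by at least 2. Alternatively, they can be given equal scores below all others.*

*Proof.* Extend the orders arbitrarily and fix d∈X∖Y. Interchanging two adjacent alternatives, not both in Y, leaves the restriction to Y unchanged.

An interchange with d across the boundary transfers one point between d and any chosen alternative. Disregarding the contribution of Ω, we can therefore prescribe all scores except that of d, while the total stays fixed. Give the members of S a common very large, or very negative, score. Give score zero to the other alternatives except d.

An interchange away from the boundary changes one margin by 2 and changes no score. Such interchanges now produce the prescribed margins. ∎

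Taking Y to be a singleton shows that any odd margins can be realized.

**Lemma 4.** *Let X be a tournament without a Condorcet winner, with |X|>q and y→x→r. Let F∈𝒜∪ℬ∪{M}.*

*(a) Some profile realizing X has μ(y,x)=1 and F(X)={x}.*

*(b) Suppose that x∈Y⊆X∖{r}, that |Y|>q, and that some b∈Y∖{y} beats x. If F=M, suppose also that some g∈Y∖{x} is beaten from outside Y. Then we can also arrange that x∉F(Y), both before and after an elementary lift of x over y.*

*Proof.* We prove (b). For (a), omit the steps involving b and g, and use {x} in place of Y.

For F∈𝒜, use Lemma 3 to make b lead on Y by at least 2. Then extend to X so that x leads. In both steps give all edges margin 1. For the threshold rule use the construction for inverse plurality, whose choice contains the threshold choice.

For Borda and Black, put μ(b,x)=λ and μ(x,r)=λ², with λ large and odd. Give the other edges margin 1. Then x has the largest net score in X. In Y it has a negative net score and is not a Condorcet winner.

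For M, put μ(b,x)=3. Give margin 1 to the other edges entering x and to the edges entering g from Y. Give all remaining edges margin 5. In X, only x has a worst defeat below 5. In Y, the worst defeat of x is 3 and that of g is at most 1, also after the lift. ∎

### 3. Examples

In Examples 2–6 we have y→x, and a prime denotes reversal of this edge. By Lemma 3, the reversal can be realized by an elementary lift of x.

**Example 1.** Take the cycle x→a→b→x. For each F∈ℰ there is a profile in which b alone is eliminated first, so that F chooses {x}.

For run-off and Hare, give b the lowest plurality score by Lemma 3. For Coombs, give it the lowest inverse plurality score. For inverse Borda and Nanson, take margins 3, 5, 1 along the cycle. The net scores of x, a, b are then 2, 2, −4.

**Example 2.** Let Q₁, Q₂, Q₃ be regular tournaments of odd order N>max(q,3). Put R={x,y}∪Q₁, and define X by

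$$x\to Q_1\to y\to x,\qquad R\to Q_2\to Q_3\to R.$$

This tournament is full. The out-degree of x is 2N and that of y is N+1. The out-degrees in Q₁, Q₂, Q₃ are (3N+1)/2, (3N−1)/2 and (3N+3)/2. Hence K(X)={x}.

In X′, the alternative x covers y and all of Q₁. The kings form the full tournament S={x}∪Q₂∪Q₃. Every ball of radius 2 contains S, and B₂(x)=S. Therefore

$$U(X')=W_2(X')=S.$$

Every non-king beats Q₂, so all letters of Γ fix X′. Finally, x∉K(S), since N<(3N−1)/2.

**Example 3.** Define X by the following table.

| a | x | y | u | t | c | v |
|---|---|---|---|---|---|---|
| L(a) | u,v | x,t | y,t,v | x,c,v | x,y,u | y,c |

This tournament is full. In X′ the only non-king is y, covered by u. After y is deleted, the only non-king is v, covered by t. After v is also deleted, the only non-king is x, covered by c.

At each step the non-king beats a king. So the letters of Γ delete nothing, while U and W₂ delete exactly the non-king. Thus a filter word with at least three occurrences of letters from {U,W₂} keeps x in X and rejects it in X′.

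**Example 4.** Define X by the following table. For each king, the last column lists intermediate vertices sufficient for its two-step paths.

| a | L(a) | Verification |
|---|---|---|
| p | t,u,v,x,y,g | t |
| t | s,v,x,r,h,g | s |
| s | p,u,x,y,r,h | p |
| u | t,v,y,h,g | t,h |
| v | s,y,r,h,g | s,y |
| x | u,v,r,h,g | u,v,h |
| y | t,x,h,g | t,x,h |
| r | p,u,y,h,g | p,g |
| h | p | covered by s |
| g | s,h | covered by t |

Thus U(X)=Y, where Y=X∖{h,g}. In X′, u covers y and the other kings remain kings. Hence U(X′)=Y∖{y}.

Within Y, p covers u and y, and s covers r. The other vertices are kings, with x reaching p through r. After y is deleted, t also covers v. Therefore

$$U(Y)=\{p,t,s,v,x\},\qquad U(Y\setminus\{y\})=\{p,t,s,x\}.$$

The first set contains the cycle x→v→s→p→t→x. In the second, x loses to everyone else. So **UUT is not monotonic**.

Now delete r from X and X′. The first application of U gives Y∖{r} and Y∖{r,y}, respectively. In the former, x beats the king v. In the latter, p covers x and u, and t covers v. Thus

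$$x\notin W_1(\{p,t,s,u,v,x\}), \tag{2}$$

and **UW₁ is not monotonic**.

**Example 5 (doubles).** Let Y be a tournament with neither a Condorcet winner nor a Condorcet loser. Add a copy a° of each a∈Y, with a°→a and b→a° for b∈Y∖{a}. Orient the edges between copies arbitrarily. Call an edge b→a *matched* if b°→a°.

Every a∈Y is a king of this double. It reaches b through b°, and it reaches a° through any member of Y that it beats. A copy a° reaches all other copies through a. It fails to reach b∈Y in at most two steps exactly when b→a is matched. Every copy beats a king, so the letters of Γ fix the double.

*(a)* In the *standard* double all edges are matched, so U chooses Y. This remains true after y→x is reversed within Y, provided Y′ also has no Condorcet winner or loser: each vertex still has a matched incoming edge. Thus such a counterexample to the monotonicity of a filter word v gives one for Uv. The construction can be repeated.

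*(b)* Let X₀ be a three-cycle and let Xᵢ₊₁ be the standard double of Xᵢ. Then U(Xᵢ₊₁)=Xᵢ, and every other filter fixes each Xᵢ.

Only W₂ needs checking. The minimal balls in Xᵢ₊₁ are the complements of {a° : b→a}, where b is a king of Xᵢ. Each a∈Xᵢ equals or beats such a king. So these balls cover Xᵢ₊₁.

*(c)* Let Y be given by

$$c\to t,x;\qquad t\to x,y,e;\qquad y\to x,c;\qquad x\to e;\qquad e\to c,y.$$

Take the double X in which only y→x and c→t are matched. Its minimal balls of radius 2 are X∖{x°} and X∖{t°}. Hence W₂(X)=X and U(X)=X∖{x°,t°}. The vertex e is a king of U(X), since e→c,y,c°,y° and c→t,x,e°. Thus x∈W₁(U(X)).

In X′ only c→t is matched, so W₂ deletes exactly t°. Then only c beats t, and x does not beat c. So x is a king of X′ but not of W₂(X′).

By (1), no word of Γ\*W₂Γ\*UΓ\* is monotonic.

**Example 6 (ladders).** Fix k≥2. Take two paths, called rails,

$$a_0\to a_1\to\dots\to a_k,\qquad b_0\to b_1\to\dots\to b_k.$$

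Put aᵢ→bᵢ for all i. In every remaining pair, the higher index beats the lower. Add a vertex e of index 0 that beats a₁ and b₁ and loses to everyone else. Call this tournament X, and put x=b₀ and y=b₂.

The only ordered pairs at distance greater than k are

$$(a_0,b_k),\qquad(b_0,a_k),\qquad(b_1,a_k), \tag{3}$$

and each is at distance k+1.

To check this, first consider targets whose index is at most that of the source. They are reached directly or by one of the following paths, where i≥1:

$$a_ib_ia_{i-1},\quad b_ia_{i-1}b_{i-1},\quad b_ia_{i-1}a_i,\quad b_0b_1a_0,\quad a_1b_0e,\quad b_1a_0e,\quad eb_1a_0,\quad ea_1b_0.$$

For a target of higher index, follow its rail. If necessary, first enter that rail by aᵢ→bᵢ, by bᵢ→aᵢ₋₁, or through e. This gives the upper bounds.

For the lower bounds, an edge raises the index by at most one, and does so only along a rail or out of e. This handles the first two pairs in (3). A path from bᵢ with i≥1 must lower the index to leave its rail. It therefore needs at least k−i+2 steps to reach aₖ.

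By (3), the minimal balls are X∖{a₀} and X∖{b₀,b₁}. Hence Wₖ(X)=X.

Besides X′, consider the tournament X″ obtained from X by adding a vertex z that beats only b₂. In both X′ and X″, the vertex a₀ reaches b₂ in two steps and hence bₖ in k steps. No distance between old vertices increases, except that b₂ now reaches b₀ through a₀ in X′.

A path from x to aₖ using a new edge passes through b₂ and needs at least k further steps. The same holds for a path from z. So in both tournaments Bₖ(aₖ) is the unique minimal ball. It excludes x, and in X″ it also excludes z.

All three tournaments have diameter at most k+1. They are therefore fixed by T and by Wₗ for l>k. When k=2, they are also fixed by W₁, since every non-king beats one of the kings e and b₂.

Call a filter word a *ladder word* if it contains no U and belongs to neither T\* nor Γ\*W₁Γ\*. Let k be its smallest index with k≥2. It can contain W₁ only if k=2. We have shown that **a ladder word fixes X, rejects x in X′, and rejects x and z in X″**.

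These conclusions persist when e is replaced by a regular tournament, so the example can be made arbitrarily large.

### 4. Heredity condition (H)

Maj and CW satisfy H, and hence so do the words of ℋ. The converse follows from a stronger statement.

**Lemma 5.** *For every nonempty word w∉ℋ, there are a profile on a set X and an alternative x∈w(X) such that x∉w(X∖L(x)). If w=φFv, then X can be taken full, with F(X)={x}.*

*Proof.* For a filter word use a three-cycle. For F∈ℰ use Example 1. In both cases, deleting L(x) leaves a pair in which x loses.

Otherwise use Example 2. Here x loses to all other members of Y=X∖L(x)={x,y}∪Q₃, so every filter and K reject x from Y. This settles F=K. For F∈𝒜∪ℬ∪{M}, apply Lemma 4(b) with r∈Q₁, b∈Q₃ and g=y. ∎

### 5. Concordance condition (C)

CW, T and U satisfy C by their descriptions in terms of edges and paths. With (1), this proves the positive entries. Maj fails C because a Condorcet winner need not be ranked first by a majority.

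For the other words, note that every word retains the majority winner of a pair.

*Filter words.* If x is a king, the tournament is a union of pairs won by x and three-cycles containing x. So a filter word satisfying C must choose every king. There are four negative cases.

1. Suppose a letter U is followed by another filter. Use Y∖{y} from Example 4, whose kings are p,t,s,x. By Lemma 2(a), this U outputs a subset of these four with no Condorcet winner. Since x loses to the other three, it does not survive the next filter.
2. Suppose the only U is last and W₂ occurs. In X′ of Example 5(c), x ceases to be a king after the first W₂. By Lemma 2(a), it never becomes one again.
3. A ladder word chooses x from X and from {x,z}, but not from their union X″.
4. For a word equivalent to W₁, use Example 4. It chooses x from {x,u,t}, and from {x,v,s,p}, where v is a king. By (2), it rejects x from the union.

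*Words φFv with F∉𝒵.* Apart from pairs, all tournaments used below are full, so φ has no effect on them.

For F=K, replace Q₃ in Example 2 by a cycle of three copies of Q₃. The result is a union of three copies of that example, each with unique Copeland winner x. In the union, members of Q₂ have out-degree above 3N, while x still has out-degree 2N.

For inverse Borda and Nanson, use the tournament i→i+1,i+2 on ℤ₅. Give both cycles 0→1→3→0 and 0→2→4→0 the margins 3, 5, 1. By Example 1, both choose {0}. Put

$$\mu(1,2)=\mu(3,4)=13,\qquad\mu(2,3)=1,\qquad\mu(4,1)=19.$$

The net scores of 0,…,4 are 4, −4, −10, 8, 2. Nanson deletes 1 and 2. Inverse Borda deletes 2 and then 1. The remaining set has Condorcet winner 3, which both procedures choose.

For any other F, take the full tournament from Lemma 5 and call it Y. Replace some a∈L(x) by a cycle a→d→d′→a. The word chooses x from Y, {x,d} and {x,d′}. By Lemma 3, we can extend the profile so that F rejects x from their union:

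- For 𝒜, make a the unique leader. For the threshold rule, do this for inverse plurality.
- For Borda and Black, make μ(a,d) sufficiently large.
- For M, give all new edges margin 1. The worst defeat of d is then 1, while that of x is 3.
- For run-off and Hare, give x the lowest plurality score. For Coombs, give it the lowest inverse plurality score.

### 6. Outcast condition (O) and Arrow's choice axiom (ACA)

T satisfies O: if T(X)⊆Y⊆X, a subset of T(X) is dominant in Y exactly when it is dominant in X. W₁ satisfies O by Lemma 2(b).

A word of ℋ chooses nothing on the profile xyz, yzx, zxy, but chooses an alternative from each pair. Every other word with a non-filter letter fails O by Lemma 5.

A filter word with j≥1 occurrences of U maps X₂ⱼ to Xⱼ and Xⱼ to X₀ in Example 5(b). This contradicts O, which implies w(w(X))=w(X).

For a ladder word, w(X″)⊆X∖{x}, whereas w(X)=X. So O fails here too.

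ACA implies both H and O, and no word satisfies both.

### 7. Monotonicity condition 1

#### 7.1 Sufficiency

It is enough to consider an elementary lift of a finally chosen alternative x over y. On any subset, it restricts to an elementary lift or changes nothing. If some stage now outputs {x}, we are done.

A letter of 𝒜 that chose x either keeps its choice or now chooses {x}. Indeed, either no score changes, or x gains a point and y loses one. So prefixes from 𝒜\* preserve monotonicity.

*(I).* A lift improves the Borda score and the threshold vector of x, and improves those of no other alternative. It cannot create another Condorcet winner. Hence a letter of ℬ that chose x now chooses {x}. The words of ℋ are monotonic because Maj and CW are.

*(II).* The worst defeat of x does not increase, and no other worst defeat decreases. So the new choice of M contains x and is contained in the old choice.

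T has the same property. Simple paths from x survive, and the old dominant set remains dominant. If T(X) has at least two members, their worst defeats are the same in T(X) as in X. Therefore TM has this property too.

A following word of ℋ keeps x on the smaller set by heredity, and keeps it after the lift by monotonicity.

*(III).* By (1), we may assume that the word begins with K. If the lift changes the majority relation, K chooses {x}.

Otherwise, each filter and each K gives the same output as before on the same input. Each letter of 𝒜 gives the same output or {x}. So, unless {x} has already been reached, the final part of the word receives the same set as before. This part is empty or is monotonic by (I) and (II).

*(IV).* By (1), it remains to treat U, W₁, UU and UT. We may assume that the lift reverses y→x, changing X to X′. If x is a king, it remains one, so U is monotonic.

Inspecting the paths of length at most two that use the changed edge gives three facts.

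(a) If z∈U(X)∖U(X′) and z≠y, the lost path is z→y→x. So x is the only alternative covering z in X′. In particular, x∈U(X′).

(b) If y∈U(X)∖U(X′), then y is covered in X′ by a king u with u=x or x→u.

(c) If z∈U(X′)∖U(X) and z≠x, the new path is z→x→y. So only y covered z in X, and y∈U(X).

For W₁, suppose x beats a king z of X. Either z remains a king, or x is now a king by (a). Thus x∈W₁(X′).

For UU and UT, x is a king of both tournaments. By (c), it reaches every new king in at most two steps within U(X′), using y or the alternative u from (b). It remains to consider z∈U(X)∩U(X′).

For UU, either x→z or there is a path x→a→z in U(X). Here a≠y. If a∉U(X′), then x covers a in X′ by (a), so x→z. In every case x reaches z in at most two steps within U(X′).

For UT, take a simple path from x to z in U(X). It does not use y→x. If it lies in U(X′), we are done. Otherwise let a be its last vertex outside U(X′). By (a) or (b), a is covered by some u∈U(X′) with u=x or x→u. This u beats the successor of a, so x still reaches z within U(X′).

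#### 7.2 Adding initial stages to a counterexample

Every tournament Y embeds in a regular one. Add a copy ā of each vertex a and one further vertex ∞. For each edge a→b put

$$\bar a\to\bar b,\qquad b\to\bar a,\qquad \bar b\to a,$$

and for each a put a→ā→∞→a. All out-degrees equal |Y|. Repeating the construction gives arbitrarily large regular extensions.

Call a counterexample to monotonicity *regular* if its majority tournament is regular and is unchanged by the lift. Filters and K fix such a tournament. They can therefore be prefixed without affecting a regular counterexample.

**Lemma 6.** *Let F∈𝒜. If v has one of the counterexamples constructed in this appendix for Monotonicity 1, then Fv has one too. If the former is regular, the latter can be taken regular.*

*Proof.* Embed the initial tournament Y in a regular tournament X with at least q new vertices. By Lemma 3, extend the profile so that F(X)=Y.

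Reproduce each elementary lift in an order with all new vertices at the top. For inverse plurality, put them at the bottom instead. These interchanges do not cross the scoring boundary. Thus F chooses Y both times, and v receives the original two profiles, up to copies of Ω. ∎

**Lemma 7.** *Every word in ℰΣ\* or in MΣ\*∖ℳ has a regular counterexample. The same holds after any prefix from (𝒜∪Φ∪{K})\*.*

*Proof.* For a letter of ℰ other than Nanson, start from Example 1 and lift x over a as follows.

- For run-off and Hare, change sufficiently many orders axb to xab.
- For Coombs, change sufficiently many orders bax to bxa.
- For inverse Borda, raise μ(x,a) to 11.

The majority cycle is unchanged. Now a is eliminated first, and b wins.

For Nanson, use i→i+1,i+2 on ℤ₅. Put μ(0,1)=3, μ(1,3)=5 and μ(0,2)=μ(3,4)=7, and give the other edges margin 1. The net scores are 8, 2, −6, 2, −6. The first round leaves Example 1 on {0,1,3}, so 0 wins. Raise μ(0,1) to 7. The scores become 12, −2, −6, 2, −6. Now {0,3} remains, and 3 wins.

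In all these cases the winners are unique, so later stages have no effect.

Next consider Mv, where v is nonempty and v∉ℋ. Take a set Y and x∈v(Y) from Lemma 5, and form the regular extension described above. Let λ be odd and larger than all margins in Y. For a∈Y put

$$\mu(\infty,a)=\lambda,\qquad\mu(a,\bar a)=\mu(\bar a,\infty)=\lambda+2,$$

and give the other new edges margin 1. Then M chooses Y.

Lift x over each a∈Y∩L(x) until μ(x,a)>λ. The tournament is unchanged, but M now chooses Y∖L(x). The profile on this set is unchanged, so v rejects x.

The assertion about prefixes follows from Lemma 6 and the observation preceding it. ∎

#### 7.3 Necessity

By Lemma 6, it suffices to treat a word that does not begin with a letter of 𝒜 and lies outside (I)–(IV).

*Filter words.* Example 3 handles words with at least three occurrences of letters from {U,W₂}. Suppose there are at most two.

If U does not occur, the word is a ladder word, and Example 6 applies. If W₂ occurs before U, use Example 5(c).

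Otherwise, by (1), the word is equivalent to Uʲτ, where j∈{1,2} and τ contains no U. Since the word is outside (IV), one of the following holds.

- τ is a ladder word. Apply Example 5(a) j times to Example 6.
- τ≡W₁. Apply Example 5(a) j−1 times to the counterexample for UW₁ in Example 4.
- j=2 and τ∈T⁺. Use the counterexample for UUT in Example 4.

*Words φFv.* The case F∈𝒵 is excluded by (I). Lemma 7 covers F∈ℰ. It also covers F=M with φ∈T\*, and F=K with φ∈Γ\*, because the word lies outside (II) and (III).

In all remaining cases φ is nonempty. We find a tournament X fixed by φ and a profile with F(X)={x}, such that φF rejects x after the reversal of y→x. The suffix v is then irrelevant. We use the notation of Example 2.

1. *φ contains U or W₂.* Take Example 2, where φ(X′)=S. For F=K nothing more is needed. Otherwise apply Lemma 4(b) with Y=S, r∈Q₁, b∈Q₃ and g∈Q₂.

2. *φ∈Γ\*W₁Γ\* and F∈𝒜∪ℬ∪{M}.* Add to Example 2 a vertex r that beats exactly Q₁. Before the reversal all old vertices are kings, so W₁ keeps everything. Afterwards the kings are exactly S, so W₁ deletes only r. Apply Lemma 4(b) with Y the set of old vertices, b∈Q₃ and g∈Q₁.

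3. *φ∈Γ\* is a ladder word and F∈𝒜∪ℬ∪{M}.* Take Example 6 with more than q vertices and apply Lemma 4(a). After the reversal, φ already rejects x.

4. *φ∈T⁺ and F∈𝒜∪ℬ.* Add to S two vertices r and y, where r beats only y and y beats only x. Then T keeps everything before the reversal and keeps S afterwards. Apply Lemma 4(b) with Y=S and b∈Q₃.

These cases are exhaustive.

### 8. The remaining conditions

We no longer add copies of Ω. Consider the cyclic profile on X={0,…,m−1}, consisting of the m rotations of the natural order, with m odd and large. By symmetry, every word chooses X or ∅.

Put Y={0,…,q}. All but q criteria order Y in the natural way. So, for m large enough, every letter of the given word rejects the alternative q from Y.

*Monotonicity condition 2.* The words listed in Table 2 choose at most one alternative and satisfy the condition vacuously. Every other word has nonempty choice and therefore chooses X. Repeated use of the condition would give w(Y)=Y, a contradiction.

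*Strict monotonicity condition.* Suppose w satisfies it. An alternative ranked last by every criterion is rejected at the first stage. Moving c to the bottom of every order therefore changes a choice C≠{c} to C∖{c}, as one sees by applying the condition to the reverse move.

Starting from the cyclic profile, move m−1 distinct alternatives to the bottom in turn. The final profile is unanimous, so its top alternative is chosen. Hence the initial choice was X rather than ∅. The choice thus has two members after m−2 moves and one member after m−1 moves.

After m−2 moves, the criteria differ only in the order of their first two alternatives. Compare this profile with the unanimous profile given by its majority order. Every letter acts identically in the two profiles on each initial segment of that order:

- approval with parameter at least 2 truncates the segment;
- inverse plurality deletes its last member, unless the segment is a singleton;
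- every other letter chooses its first member.

By neutrality, the choices after m−2 and m−1 moves have the same size. This is a contradiction.

*Non-compensatory condition.* Take at least q+2 alternatives. Let nearly all criteria share an order in which b is second to last, and let b be the only alternative never ranked last. The threshold rule chooses b. Every letter other than the threshold rule and inverse plurality rejects b. So a word satisfying the condition begins with one of these two letters. Inverse plurality alone fails on a unanimous profile.

Suppose there is a second letter. Take a large odd number of copies of the cyclic profile. Add all orders that place a rotation of Y above a rotation of X∖Y. Their number, |Y|(m−|Y|), is even.

The members of Y now have identical distributions of ranks and fewer last places than the other alternatives. Both possible first letters choose Y. The profile on Y is still nearly unanimous, so the second letter rejects q. The word therefore differs from the threshold rule.

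This completes the proof of Theorem 1. ∎

### 9. An arbitrary number of criteria

To prove Theorem 2, only the positive entries need checking. The only filter is now the minimal dominant set T. The letter K is Copeland rule 1, which maximizes wins minus losses.

The set T(X) consists of the alternatives that reach all others along edges of nonnegative margin. This gives C and the persistence of a lifted member. The proof of O is unchanged, and TT≡T. A Condorcet winner of T(X) is a Condorcet winner of X, so the words of ℋ still reduce to Maj or CW.

Every member of T(X) has a higher Copeland score than every outsider. Deleting the outsiders lowers the scores of all members equally. Hence TK≡K.

If a lift of x changes the majority relation, including by creating or breaking a tie, it strictly increases the Copeland score of x and increases no other score.

Finally, suppose |T(X)|≥2. Each member then has a nonnegative worst defeat within T(X) and beats every outsider. Its worst defeat is therefore the same in T(X) as in X.

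With these facts, the arguments for (I)–(III) in Section 7.1 apply unchanged, and family (IV) reduces to T\*. The positive entries for the remaining conditions do not depend on parity. ∎
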